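# ON THE OPTIMALITY OF DYNAMIC KIEFER–WOLFOWITZ PROCEDURES UNDER A NON-LINEAR TREND AND LIMITED COMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_1,M_2,\dots$ be unknown $\mu$-strongly convex functions on $R^k$ with smoothness of order $\beta\in[1,2]$, where $k\ge2$ and $\mu\le1/10$. Let their minima move by $\theta_t=g_t(\theta_{t-1})$, where the $g_t$ are nonexpansive and $\|\theta_0\|\le1$. At stage $t$ we observe $2k$ values of $M_t$ with standard normal errors. The dynamic Kiefer–Wolfowitz procedure with random directions evaluates each $g_t$ once. Its mean square error after $n$ stages is at most a constant times
$$r_n=\min\{1,\ \mu^{-1}(k/\mu n)^{\beta/(\beta+2)}\}.$$
We show that every procedure which learns each $g_t$ through at most $q$ evaluations has worst-case mean square error at least a constant times $(qn/\mu^2)^{-12/k}r_n$. So when $qn/\mu^2\le e^k$, the Kiefer–Wolfowitz procedure is minimax up to an absolute constant.

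If one-way functions exist and $n$, $1/\mu$ grow as powers of $k$, no polynomial-time procedure improves the order $r_n$, even for an explicit and completely known trend. In contrast, the order $k^6\log^4(3n)/(\mu\sqrt n)$ is attainable for every $\beta$ if the trend is affine or if $(4n)^k$ evaluations are allowed.

## 1. INTRODUCTION

We ask how accurately a moving minimum can be located from noisy function values. Dupač [9] adapted the Kiefer–Wolfowitz (KW) procedure [16] to a linear trend, and Uosaki [22] admitted a known non-linear trend in the Robbins–Monro problem. Sorour [20] treated the KW problem in $R^k$ with a non-linear trend. His procedure carries the estimate forward by the trend and corrects it by finite differences. He obtained almost sure convergence for nearly nonexpansive trends. Hall and Willett [11] used the same device in online convex programming. In these analyses a nonexpansive trend costs nothing.

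For a fixed convex function, however, one can beat the KW bounds. After $N$ observations those bounds on the excess value have the following orders, up to logarithms:

- $N^{-1/3}$ for strongly convex Lipschitz functions [1];
- $k/\sqrt{\mu N}$ for smooth $\mu$-strongly convex functions [3].

Other methods attain $N^{-1/2}$ for all convex Lipschitz functions, up to factors polynomial in $k$ and $\log N$ [2], [6]. The lower bounds of [19], [3] for the smooth case have order $k/\sqrt N$. One might therefore hope to improve on [20] by carrying the better methods along the trend.

We show that the root-$n$ rate survives an affine trend. Under a non-linear trend in high dimension, on the other hand, the KW rates are optimal unless exponentially much computation is allowed. Our bounds are minimax bounds, so the unfavourable problem depends on $n$.

The closest earlier lower bounds known to us are of two kinds. Hu et al. [14] consider only procedures that see the function through biased gradient estimates, and they leave a gap in the strongly convex case. Besbes, Gur and Zeevi [5] and Liu et al. [17] let the minimum move without a known law. Here the observations may be placed and used arbitrarily, and the minimum obeys the trend exactly.

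We borrow the division into blocks from [5] and the form of the perturbations from [19]. Hiding information in a set of small volume is classical [18], and oracle calls were counted in online learning by Hazan and Koren [13]. The use of codes and pseudorandom generators to raise the sample size of efficient procedures goes back to Decatur, Goldreich and Ron [7].

Sec. 4 gives the upper bound, by a standard argument. The main result is the lower bound of sec. 5. Sec. 6 gives its counterpart for a completely known trend. Sec. 7 shows that both the non-linearity and the limit on computation are needed.

## 2. DESCRIPTION OF THE PROCEDURES

Let $k\ge2$. Let $M_t:R^k\to R$ be unknown, with gradient $D_t$ and unique minimum $\theta_t$, and let
$$\theta_t=g_t(\theta_{t-1}),\qquad t=1,2,\dots\tag{2.1}$$
This is the model of [20, sec. 2] with the unknown part of the movement equal to zero. As there, the shape of $M_t$ may vary with $t$.

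A *procedure* is a measurable, possibly randomized, rule of the following kind. At stage $t\le n$ it chooses $2k$ design points $x$, one after another, and observes $M_t(x)$ with independent $N(0,1)$ errors. At any moment it may also obtain the exact value $g_s(x)$, for any past or future $s$ and any $x$. It ends with an estimate $X_n$ of $\theta_n$. It is a *$q$-procedure* if it evaluates each $g_s$ at most $q$ times.

The dynamic KW procedure is the 1-procedure
$$X_0=0,\qquad X_t^*=g_t(X_{t-1}),\qquad X_t=X_t^*-a_tF_t,\tag{2.2}$$
$$F_t=\frac1{2c_t}\sum_{i=1}^k\big(Y_t(i,1)-Y_t(i,2)\big)U_{t,i}.\tag{2.3}$$
Here the $U_{t,i}$ are independent uniform unit vectors, and $Y_t(i,1)$, $Y_t(i,2)$ are the observations at $X_t^*\pm c_tU_{t,i}$. This is the recursion of [20] with random directions in place of the coordinate directions.

We write $B(x,r)$ for a closed Euclidean ball, $\mathrm{Id}$ for the unit matrix and $v'$ for the transpose of $v$. The letter $C$ denotes positive absolute constants.

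## 3. CONDITIONS

Fix known numbers $1\le\beta\le2$ and $0<\mu\le1/10$.

**Conditions on the regression functions**

M1: $M_t$ is continuously differentiable, and for $x\ne\tilde x$
$$\|D_t(x)-D_t(\tilde x)\|\le\|x-\tilde x\|^{\beta-1}+\|x-\tilde x\|.$$

M2: $M_t(x)-\mu\|x\|^2/2$ is convex.

**Condition on the sequences**

A1: $a_t=\dfrac2{\mu(t+t_0)}$ and $c_t=\Big(\dfrac k{\mu(t+t_0)}\Big)^{1/(\beta+2)}$, where $t_0=4k\mu^{-2-2/\beta}$.

**Conditions on the trend**

G1: $\|g_t(x)-g_t(\tilde x)\|\le\|x-\tilde x\|$ for all $x,\tilde x$.

G2: $\|\theta_0\|\le1$.

A problem is *admissible* if it satisfies (2.1), M1, M2, G1 and G2. For $q\ge1$ put
$$R_n(q)=\inf\sup E\|X_n-\theta_n\|^2,$$
with the infimum over $q$-procedures and the supremum over admissible problems. Define
$$\varepsilon_n=\min\Big\{\mu,\Big(\frac k{\mu n}\Big)^{\beta/(\beta+2)}\Big\},\qquad r_n=\frac{\varepsilon_n}\mu,\qquad \kappa_n=\frac{\varepsilon_n^{1-2/\beta}}\mu .$$
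The number $\kappa_n$ acts as a condition number and equals $1/\mu$ when $\beta=2$. The definitions give
$$10\le\kappa_n\le n/\mu^2,\qquad n\varepsilon_n^2\le k\kappa_n,\tag{3.1}$$
with equality in the last relation when $r_n<1$.

## 4. MEAN SQUARE ERROR OF THE KW PROCEDURE

**Theorem 4.1.** Under A1, the procedure (2.2) satisfies $E\|X_n-\theta_n\|^2\le76\,r_n$ for every admissible problem and every $n\ge1$.

**Proof.** Put $b_t=c_t^\beta/\mu$. From A1,
$$\tfrac12\le b_0\le1,\qquad b_n\le r_n,\qquad c_t\le1,\qquad 17ka_t\le\mu,\qquad ka_tc_t^{-2}=2c_t^\beta .$$
Condition on the stages before $t$. Write $x=X_t^*$ and $\Delta=\|x-\theta_t\|$. By G1, $\Delta\le\|X_{t-1}-\theta_{t-1}\|$.

Let $\bar M(x)$ be the average of $M_t$ over $B(x,c_t)$. The divergence theorem gives $EF_t=\nabla\bar M(x)$, as in [18], [10]. The function $\bar M$ satisfies M2, and $M_t\le\bar M\le M_t+2c_t^\beta$ by convexity and M1. Hence
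$$\langle EF_t,x-\theta_t\rangle\ge\bar M(x)-\bar M(\theta_t)+\tfrac\mu2\Delta^2\ge\mu\Delta^2-2c_t^\beta .$$
On $B(x,c_t)$ we have $\|D_t\|\le2(1+\Delta)$. The terms of (2.3) are independent, so
$$E\|F_t\|^2\le4(k+1)(1+\Delta)^2+\frac k{2c_t^2}\le17k(\Delta^2+c_t^{-2}).$$
With $V_t=E\|X_t-\theta_t\|^2$ and $N=t+t_0$, it follows that
$$V_t\le(1-\mu a_t)V_{t-1}+38a_tc_t^\beta=(1-2/N)V_{t-1}+76\,b_t/N.$$
Now $V_0\le76b_0$. Also $b_{t-1}\le b_tN/(N-1)$, so $(1-2/N)b_{t-1}\le(1-1/N)b_t$. Induction gives $V_t\le76b_t$. ∎

## 5. A LOWER BOUND FOR ALL $q$-PROCEDURES

**Theorem 5.1.** Let $d=\lfloor k/2\rfloor$. For all $n,q\ge1$ and every $q$-procedure there is an admissible problem for which
$$P\Big(\|X_n-\theta_n\|^2\ge\frac{r_n}{C(q\kappa_n)^{4/d}}\Big)\ge\frac12 .$$
In particular, $C^{-1}r_n\le R_n(q)\le76\,r_n$ whenever $q\kappa_n\le e^k$.

**Proof.** Write $x=(y,z)\in R^{k-d}\times R^d$. The regression function will reveal the $y$-part of its minimum only at points whose $z$-part is nearly right. The trend will move the $z$-part before it can be found, and will show this movement only at points whose $y$-part is nearly right.

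Let $\alpha,\delta\in(0,1]$, to be chosen later. Put
$$\varepsilon=\alpha\delta^2\varepsilon_n,\qquad \rho=(\varepsilon/2\mu)^{1/2},\qquad h=(5\varepsilon)^{1/\beta},\qquad \omega=h^2/\rho^2 .$$
Since $\varepsilon\le\mu\le1/10$, we have $h^2\le5\varepsilon\le\rho^2\le1/2$, and so $\omega\le1$. Moreover $\omega=2\cdot5^{2/\beta}(\alpha\delta^2)^{2/\beta-1}/\kappa_n$, whence
$$10\alpha\delta^2/\kappa_n\le\omega\le50/\kappa_n.\tag{5.1}$$

*Step 1. The regression functions.* Fix a $C^2$ piecewise polynomial $\chi:[0,\infty)\to[0,1]$ with rational coefficients, equal to 1 on $[0,1/4]$ and to 0 on $[1,\infty)$. In any dimension put
$$\psi_w(x)=\gamma\,\chi(\|x\|^2)\langle w,x\rangle .$$
Choose the rational absolute constant $\gamma\in(0,1/4]$ so small that, for $\|w\|\le1$, the gradient of $\psi_w$ and the operator norm of its Hessian are bounded by $1/4$. Let $H(z)=\|z\|^2/2$ for $\|z\|\le2$, and $H(z)=2\|z\|-2$ otherwise.

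For $u$ and $w$ in the unit balls of $R^{k-d}$ and $R^d$, define
$$\Phi(y,z)=\frac{\|y\|^2+\omega\|z\|^2}2+(1-\omega)H(z)-\psi_w(z)-\delta^2\psi_{(u,0)}\Big(\frac{(y,\,z-\gamma w)}\delta\Big),\tag{5.2}$$
$$M_{u,w}(y,z)=\varepsilon\,\Phi(y/\rho,z/h).$$
We call the contribution of the last term of (5.2) to $M_{u,w}$ the *hidden term*. It is the only term that contains $u$. Its absolute value is at most $\varepsilon$, and it vanishes unless
$$\|z/(\gamma h)-w\|<\delta/\gamma.\tag{5.3}$$

To check M2, note that for $\|z\|<2$ the first two terms of (5.2) add up to $\|x\|^2/2$. The last two together have a Hessian of norm at most $1/2$, and they vanish for $\|z\|>5/4$. So $\Phi-(\|y\|^2+\omega\|z\|^2)/4$ is locally convex everywhere, and hence convex. After scaling, this is M2.

To check M1, write $M_{u,w}(x)=\mu\|x\|^2+\varepsilon G(y/\rho,z/h)$. The gradient of $G$ is bounded by $5/2$ and is Lipschitz with constant $3/2$. Therefore
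$$\|D(x)-D(\tilde x)\|\le2\mu\|x-\tilde x\|+\frac{5\varepsilon}h\min\Big\{1,\frac{\|x-\tilde x\|}h\Big\}.$$
Since $5\varepsilon=h^\beta$, this gives M1.

Near $(\gamma\delta u,\gamma w)$ we have $\Phi=\|x\|^2/2-\gamma\delta\langle u,y\rangle-\gamma\langle w,z\rangle$. Thus the minimum of $M_{u,w}$ is at
$$(\ell u,\ \gamma hw),\qquad\text{where }\ \ell=\gamma\delta\rho,\quad \ell^2=\tfrac12\gamma^2\alpha\delta^4r_n.\tag{5.4}$$

*Step 2. The trend.* Put
$$\eta=\omega/\delta^4,\qquad J=\lceil1/(2\eta)\rceil,\qquad m=\lceil n/J\rceil .$$
Let $s_1=1$, and let $s_j=(1-\eta)^{j-1}$ for $2\le j\le J$. Since $(J-1)\eta<1/2$, we have $1/2\le s_j\le1$.

Block $j$ consists of the stages $(j-1)m<t\le jm$. The last block is continued indefinitely. Given $u,w_1,\dots,w_J$ in the unit balls, put $M_t=M_{s_ju,\,w_j}$ in block $j$, and put $\theta_0=\theta_1$. Then G2 holds by (5.4).

Let $g_t$ be the identity, except at the first stage of block $j+1$ for $1\le j<J$, where
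$$g_t(y,z)=\Big((1-\eta)y,\ \ \gamma h\,w_{j+1}\Big(1-\frac{\|y-\ell s_ju\|}{\delta\ell}\Big)^+\Big).\tag{5.5}$$
By (5.4) this gives (2.1). The second component of (5.5) is Lipschitz with constant $\gamma h/(\delta\ell)=\sqrt\eta$. Such maps occur only if $\eta<1/2$, and then $(1-\eta)^2+\eta\le1$. So G1 holds and the problem is admissible.

The second component of (5.5) vanishes unless
$$\|y/(\ell s_j)-u\|<2\delta.\tag{5.6}$$

From (5.1) and (3.1),
$$J\le1+\frac{\kappa_n}{20\alpha},\qquad \frac{n\varepsilon^2}J\le2\omega\alpha^2n\varepsilon_n^2\le100\alpha^2k .$$
Using $m\le n/J+1$ and $k\le3d$, we obtain
$$J\le\kappa_n/\alpha,\qquad 2km\,\varepsilon^2\le S^2,\quad\text{where } S=45\alpha d.\tag{5.7}$$

*Step 3. One block is too short to find $w_j$.* Call an experiment *blind* if the hidden terms are deleted from the observations and the information supplied about the trend does not depend on $u,w_1,\dots,w_J$.

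Suppose that in a blind experiment the $w_j$ are independent with law $\pi$. Let $A$ be a set determined by the run up to the end of block $j$, such that always $\pi(A)\le p$. We claim that
$$P(w_j\in A)\le e^Sp.\tag{5.8}$$

Condition on the randomization and on the earlier blocks, which are independent of $w_j$. After known terms are subtracted, the observations of block $j$ have the form $Y_i=\langle w_j,v_i\rangle+\xi_i$. Here $\xi_i$ is the normal error, $v_i$ is determined by earlier observations, and $\|v_i\|\le\varepsilon$. So $V=\sum v_iv_i'$ has trace at most $S^2$, by (5.7).

Let $P_w$ be the law of these observations when $w_j=w$. It is defined for all $w\in R^d$, and its density with respect to $P_0$ is
$$L(w)=\exp\Big(\sum_iY_i\langle w,v_i\rangle-\tfrac12w'Vw\Big).$$
As in [15], let $\bar P$ be the mixture of the $P_w$ over $w\sim N(0,\mathrm{Id}/S)$. Completing the square gives
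$$\frac{d\bar P}{dP_0}=\det(\mathrm{Id}+V/S)^{-1/2}\,\max_w\big\{L(w)e^{-S\|w\|^2/2}\big\}.$$
The determinant is at most $e^{\operatorname{tr}V/S}\le e^S$. Hence $P_w\le e^S\bar P$ for all $\|w\|\le1$. Integrating $P_w(w\in A)\le e^S\bar P(w\in A)$ with respect to $\pi$ proves (5.8).

*Step 4. Comparison of three experiments.* Take
$$\alpha=1/45,\qquad \delta=\delta_0(q\kappa_n)^{-1/d},$$
where $\delta_0\le1/2$ is a small absolute constant. Then $S=d$ and $J\le45\kappa_n$. Let $u,w_1,\dots,w_J$ be independent and uniform on the unit balls. Consider three joint laws of these vectors and the run:

- $Q$ is the true experiment;
- $Q_1$ is the true experiment with the second component of (5.5) reported as 0;
- $Q_0$ is $Q_1$ with the hidden terms deleted from the observations.

The experiment $Q_0$ is blind, and under it the run is independent of $u$.

Let $\mathcal A$ be the event that some map (5.5) is evaluated at a point satisfying (5.6). Let $\mathcal B$ be the event $\|X_n-\theta_n\|\le\ell/8$. On $\mathcal B$, the vector $u$ lies in a ball of radius $1/4$ determined by the run. Therefore
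$$Q_0(\mathcal A)\le Jq(2\delta)^d\le45(2\delta_0)^d,\qquad Q_0(\mathcal B)\le\tfrac14 .$$

By (5.8), a given design point of block $j$ satisfies (5.3) for $w=w_j$ with $Q_0$-probability at most $(e\delta/\gamma)^d$. The Kullback–Leibler divergence $KL(Q_0\|Q_1)$ is half the $Q_0$-expectation of the sum of the squared hidden terms at the design points. By (5.7) and $d^2\le3^d$,
$$KL(Q_0\|Q_1)\le\tfrac12Jd^2(e\delta/\gamma)^d\le\tfrac{45}2(3e\delta_0/\gamma)^d .$$

Choose $\delta_0$ so that, for all $d\ge1$, this is at most $1/32$ and $Q_0(\mathcal A)\le1/8$. Pinsker's inequality then gives
$$Q_1(\mathcal A\cup\mathcal B)\le\tfrac18+\tfrac14+\tfrac18=\tfrac12 .$$
With the same vectors, errors and randomization, the runs under $Q_1$ and $Q$ coincide outside $\mathcal A$. Hence $Q(\mathcal B)\le1/2$, and the same bound holds for some fixed $u,w_1,\dots,w_J$. By (5.4) this is the first assertion. The second follows from $4/d\le12/k$ and Theorem 4.1. ∎

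**Remark.** The functions constructed have Lipschitz gradients, and $g_t$ is the identity for large $t$. So these problems also satisfy the conditions on the regression functions and the trend in [20, Theorem 4.1].

## 6. A COMPLETELY KNOWN TREND

A formula for (5.5) would disclose $u$. We now give a single trend whose formula may be published.

Let $k=2d$, $n=k^a$ and $\mu=k^{-a'}/10$, where the integers $a\ge1$, $a'\ge0$ and the rational number $\beta\in[1,2]$ are fixed. A *polynomial-time procedure* is a probabilistic Turing machine whose running time is polynomial in $k$. It uses rational design points and reads each observation to polynomially many binary places. A quantity is *negligible* if it is $O(k^{-s})$ for every $s$.

**Theorem 6.1.** Assume that one-way functions secure against polynomial-size circuits exist. Then for all large even $k$ there are a trend $(g_t)$ and a finite family of admissible problems, all with this trend, such that:

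(i) $g_t(x)$ is computable in time polynomial in $k$, the length of the input and the number of digits required;

(ii) for a uniformly chosen member of the family, every polynomial-time procedure satisfies $\|X_n-\theta_n\|^2\ge r_n/C$ except with negligible probability.

The procedure may be given the programs that define the trend and the family.

**Proof.** We use two published results.

(a) [21, with padding] There is a rational $b\in(0,1)$ with the following property. For large $d$, strings of $p=\lceil b^2d\rceil$ bits can be encoded in $\{-1,1\}^d$, and decoded after any $b^2d$ errors, in polynomial time.

(b) [12] Under our assumption, $p$ uniform bits can be stretched in polynomial time to any polynomial length so that polynomial-size circuits distinguish the result from uniform bits only with negligible advantage.

Let $\varphi(\sigma)$ be the codeword of $\sigma$ divided by $\sqrt d$. If $\|v-\varphi(\sigma)\|\le b$, then at most $b^2d$ coordinates of $v$ have the wrong sign, so the signs of $v$ decode to $\sigma$. In particular, the balls $B(\varphi(\sigma),b)$ are disjoint.

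In Steps 1–3 of sec. 5 take $\delta=\gamma b$ and $\alpha=b^2/200$. Then $e^S\le2^{p/2}$, and $J$ is polynomially bounded in $k$. Let $\Gamma$ be a generator as in (b) whose output consists of $J+1$ strings $\Gamma_1,\dots,\Gamma_{J+1}$ of $p$ bits each.

The problem with index $\sigma\in\{0,1\}^p$ has the regression functions of sec. 5 with
$$u=\varphi(\sigma),\qquad w_j=\varphi(\Gamma_j(\sigma)).$$
For the common trend, replace the second component of (5.5) by its sum over all $\sigma$. By (5.6) and $2\delta\le b/2$, the summands have disjoint closed supports. So the Lipschitz constant is unchanged, and (2.1) holds for every $\sigma$.

To evaluate the sum, decode the signs of $y$ and compute the one summand that can be non-zero. This proves (i).

For (ii), fix a polynomial-time procedure and consider the following test of a string $\tau=(\tau_1,\dots,\tau_{J+1})$. Run the procedure with $w_j=\varphi(\tau_j)$ and with the hidden terms deleted; this does not require $u$. Accept if one of the following occurs:

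1. For some $j$, the signs of the $z$-part of a design point in block $j$ decode to $\tau_j$.
2. The signs of the $y$-part of $X_n$ decode to a string $\tilde\sigma$ with $\Gamma(\tilde\sigma)=\tau$.

The means of the observations are computable to polynomially many digits in polynomial time, and the errors are normal. So the rounded observations can be simulated with exponentially small error in total variation. Up to that error, the test is a polynomial-size randomized circuit.

If $\tau$ is uniform, the experiment is blind and the $w_j$ are independent. By (5.8), event 1 has probability at most $2kn\,e^S2^{-p}\le2kn\,2^{-p/2}$. Event 2 requires $\tau$ to lie in the range of $\Gamma$, which has probability at most $2^{-p}$. By (b), the test therefore accepts with negligible probability also when $\tau=\Gamma(\sigma)$ with $\sigma$ uniform.

Suppose that $\tau=\Gamma(\sigma)$ and the test rejects. Since event 1 fails, no design point satisfies (5.3). So the run coincides with the true run on problem $\sigma$ with the same errors and randomization. Since event 2 fails, the $y$-part of $X_n$ satisfies $\|y/(\ell s_j)-u\|>b$, where $j$ is the block of stage $n$. Thus $\|X_n-\theta_n\|>b\ell/2$, and (5.4) gives (ii). ∎

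## 7. AFFINE TRENDS AND UNRESTRICTED COMPUTATION

**Theorem 7.1.** Let $\Lambda=\log(3n)$. If $q\ge(4n)^k$, then
$$R_n(q)\le\frac{Ck^6\Lambda^4}{\mu\sqrt n}.$$
On admissible problems with affine $g_t$, a $(k+1)$-procedure attains the same bound.

**Proof.** An affine map is determined by $k+1$ values, so the second assertion follows from the first. We combine a kernel of the type introduced in [6] with outlier removal in the spirit of [8] and exponential weights [4].

*Step 1. A kernel.* Let finitely many points $x_i\in B(0,1)$ have positive weights $p_i$ with sum 1. For a set $I$ of indices, let $p(I)$ be its weight and $\bar x_I$ its weighted mean.

We construct a set $I$ with $p(I)\ge1/2$, a probability measure $\nu$ on $B(0,2)$, and functions $K_i$, $i\in I$, with $|K_i|\le Ck^5\Lambda^2$, such that for every convex $f$ on $R^k$
$$\int K_if\,d\nu\le\max_{B(x_i,1/n)}f,\qquad \sum_{i\in I}p_i\int K_if\,d\nu\ge p(I)f(\bar x_I).\tag{7.1}$$

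Put
$$T_I=\sum_{i\in I}p_i(x_i-\bar x_I)(x_i-\bar x_I)'+\frac{\mathrm{Id}}{kn^2}.$$
Its trace is at most $1+n^{-2}$. So, as $I$ varies, $\log\det T_I$ varies by at most $k\log(1+n^2)\le2k\Lambda$. Choose $I$ to maximize $4k\Lambda\,p(I)-\log\det T_I$. Comparison with the full index set gives $p(I)\ge1/2$.

For $i\in I$ put $v_i=x_i-\bar x_I$. Then $T_{I\setminus\{i\}}\le T_I-p_iv_iv_i'$, so removing $i$ lowers the logarithm of the determinant by at least $p_iv_i'T_I^{-1}v_i$. By maximality, $v_i'T_I^{-1}v_i\le4k\Lambda$.

Let $Z_i$ be uniform on the sphere of radius $1/n$ about $x_i$. Let $Z$ be the mixture of the $Z_i$, $i\in I$, with weights $p_i/p(I)$. Its covariance $\Sigma$ satisfies $\Sigma\ge T_I$ and $\operatorname{tr}\Sigma\le2$. Pass to the coordinates $\Sigma^{-1/2}(x-\bar x_I)$. In them $Z$ has mean 0 and covariance $\mathrm{Id}$, and
$$\|Z\|\le2\sqrt{k\Lambda}+\sqrt k\le A,\qquad\text{where } A=3\sqrt{k\Lambda}.$$

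Put
$$v=\frac1{A\sqrt k},\qquad\lambda=\frac1{8k^3A^4},\qquad s=k\lambda A .$$
Then $\lambda v\le s\le v/4$ and $\lambda v^2=8s^2$. Let $V$ be uniform on $\{-v,v\}^k$ and $W$ uniform on $[-s,s]^k$, independent of each other and of $Z$ and the $Z_i$. We claim that for convex $f$
$$Ef(W)\le Ef((1-\lambda)W+\lambda V)\le Ef((1-\lambda)W+\lambda Z).\tag{7.2}$$

For the second inequality, fix $V$. The function $1+\langle V,Z\rangle\ge0$ is a probability density under which $Z$ has mean $V$. Apply Jensen's inequality and then average over $V$.

For the first inequality, the coordinates are independent, so it suffices to treat one of them. The means agree, so it suffices to take $f=|\cdot-a|$ with $a$ real. For $|a|\ge s$ use Jensen's inequality. For $|a|<s$ put $\tilde W=(1-\lambda)W$. Then
$$E|W-a|\le E|\tilde W-a|+\lambda s/2,$$
$$E|\tilde W+\lambda V-a|=E|\tilde W-a|+E(\lambda v-|\tilde W-a|)^+ .$$
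The range of $\tilde W$ comes within $\lambda s\le\lambda v/4$ of $a$. It therefore contains an interval of length $\lambda v/4$ on which $|\tilde W-a|\le\lambda v/2$. So the last expectation is at least $\lambda^2v^2/(16s)=\lambda s/2$. This proves (7.2).

Let $\nu$ be uniform on the centred cube of half-side $s(1+1/k)$. Since $\lambda A=s/k$, the variables $W$ and $(1-\lambda)W+\lambda Z_i$ have densities at most $(1+1/k)^k(1-\lambda)^{-k}\le2e$ with respect to $\nu$. So the formula
$$\int K_if\,d\nu=\lambda^{-1}\big\{Ef((1-\lambda)W+\lambda Z_i)-(1-\lambda)Ef(W)\big\}$$
defines functions with $|K_i|\le2e/\lambda\le Ck^5\Lambda^2$.

By convexity the right side is at most $Ef(Z_i)$. By (7.2) its weighted average over $I$ is at least $Ef(W)\ge f(0)$. In the original coordinates these two facts give (7.1). There the cube lies within $2s\sqrt{2k}\le1$ of $\bar x_I$, so $\nu$ is carried by $B(0,2)$.

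*Step 2. The procedure.* Take a maximal $1/n$-separated subset of $B(0,1)$ containing 0. It has at most $(3n)^k$ points. Compute their orbits $x_{i,t}$ under the trend, and let $o_t$ be the orbit of 0.

By G1 and G2, all the $x_{i,t}$ and $\theta_t$ lie in $B(o_t,1)$. For some index $i^*$ we have $\|x_{i^*,t}-\theta_t\|\le1/n$ for all $t$. By M1, on $B(o_t,2)$ the function $f_t=M_t-M_t(o_t)$ is Lipschitz with constant 6 and satisfies $|f_t|\le12$. We may assume $k\Lambda\le n$, since otherwise the estimate $o_n$ suffices.

At stage $t$ use weights
$$p_{i,t}\propto\exp\Big(-\zeta\sum_{j<t}\hat f_{i,j}\Big),$$
with $\zeta$ and $\hat f_{i,j}$ defined below. Apply Step 1 with origin $o_t$. Apply it again to the remaining indices with renormalized weights, and so on. After $L\le\lceil\log_2n\rceil$ applications, the indices left over have weight at most $1/n$.

Choose one of the $L$ sets uniformly at random and draw $x$ from its measure $\nu$. Let $Y$ be the difference between the observations at $x$ and at $o_t$. Put
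$$\hat f_{i,t}=\begin{cases}LK_i(x)Y&\text{if $i$ is in the chosen set,}\\0&\text{if $i$ is in another of the $L$ sets,}\\-12&\text{if $i$ is left over.}\end{cases}$$

Let $\tilde f_{i,t}$ be the mean of $\hat f_{i,t}$ given the earlier stages, and let $\bar x_t=\sum_ip_{i,t}x_{i,t}$. From (7.1) and convexity,
$$\tilde f_{i^*,t}\le f_t(\theta_t)+\frac{12}n,\qquad\sum_ip_{i,t}\tilde f_{i,t}\ge f_t(\bar x_t)-\frac{24}n.\tag{7.3}$$

We have $|\hat f_{i,t}|\le K(1+|Y|)$ with $K=Ck^5\Lambda^3$. Given $x$, the variable $Y$ is normal with variance 2 and mean in $[-12,12]$. Take $\zeta=K^{-1}\sqrt{k\Lambda/n}\le1/K$. The inequality $e^{-a}\le1-a+a^2e^{|a|}$ then bounds the conditional mean of $\exp(-\zeta\hat f_{i,t})$ by $1-\zeta\tilde f_{i,t}+C\zeta^2K^2$.

Let $\Omega_t$ be the sum of the unnormalized weights at stage $t$. By Jensen's inequality,
$$E\log(\Omega_{t+1}/\Omega_t)\le-\zeta\,E\sum_ip_{i,t}\tilde f_{i,t}+C\zeta^2K^2 .$$
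Also $\log\Omega_1\le k\Lambda$ and $E\log\Omega_{n+1}\ge-\zeta\sum_tE\tilde f_{i^*,t}$. Summing over $t$ and using (7.3) and M2, we obtain
$$\frac\mu2\sum_{t=1}^nE\|\bar x_t-\theta_t\|^2\le36+\frac{k\Lambda}\zeta+Cn\zeta K^2\le Ck^6\Lambda^4\sqrt n .$$

Finally, choose $t$ uniformly from $\{1,\dots,n\}$ and carry $\bar x_t$ forward to stage $n$ by the trend. By G1 the resulting estimate has the required error. Each map has been evaluated at most $(3n)^k+1\le(4n)^k$ times. ∎

**Remark.** When $r_n<1$, relation (3.1) turns Theorem 5.1 into
$$R_n(q)\ge C^{-1}q^{-4/d}\,\kappa_n^{1/2-4/d}\,\frac{\sqrt k}{\mu\sqrt n}.$$
Fix $k\ge18$ and $q$, and compare this with Theorem 7.1. For $\beta<2$ and fixed $\mu$, a non-linear trend costs a positive power of $n$. For $\beta=2$ it costs a positive power of $1/\mu$, up to logarithms of $n$.

Similarly, take $\beta=1$, $\mu=1/10$ and $n=k^a$ with $a\ge35$. Under the assumption of Theorem 6.1, polynomial-time procedures then lose a positive power of $k$ against unrestricted ones on the same known trend.

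The order of $R_n(q)$ is determined here only for $q\kappa_n\le e^k$. For fixed $k$, $q$, $\mu$ and $\beta<2$, our upper and lower exponents of $n$ still differ by $O(1/k)$.
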